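# Escape Problem for Singular Minima: The Exact Small-Ball Exponent of SGD at Isolated, Well-Specified Analytic Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the shape of a minimum affects the escape of discrete mini-batch stochastic gradient descent (SGD) from a small ball around it. The loss is real analytic with bounded gradient noise, and the minimum is isolated. The model is well specified or trained with label noise, so the gradient covariance at the minimum is $\sigma^2$ times the Hessian. The Hessian may be singular. Let $\lambda$ be its largest eigenvalue, and let $2m$ be the Łojasiewicz exponent of the loss, that is, its order of growth along the flattest valley. For learning rate $\eta$ and batch size $B$, we prove that the exponential cost of crossing a ball of radius $r$ is

$$(1+o(1))\,\frac{Br^2}{\eta\sigma^2}\,\min\Big\{\frac1m,\ 1-\frac{\eta\lambda}{2}\Big\}$$

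as $\eta/B\to0$ and then $r\to0$, uniformly for $\eta\le\bar\eta<2/\lambda$. Under a Lie bracket condition, this is also the logarithm of the mean exit time. At small learning rates, therefore, the sizes of the Hessian eigenvalues drop out, and more degenerate minima are left exponentially faster. The main tool is a variational form of Euler's identity for arbitrary analytic maps.

## 1 Introduction

A popular account of generalization says that SGD leaves sharp minima quickly and stays in flat ones. The *escape problem* makes this quantitative by estimating exit times (Jastrzębski et al., 2017; Zhu et al., 2019; Xie et al., 2021). Ibayashi & Imaizumi (2021) posed a particularly clean version. They fix a Euclidean ball around a stable minimum, let the noise covariance equal the Hessian, and study the exit time through the quasi-potential. Their work raises the question:

*Which notion of sharpness has an exponential effect on the escape of SGD?*

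Their analysis, like the other explicit ones, uses a quadratic loss and Gaussian noise. This omits the flattest minima, those with a singular Hessian. They are hard to analyze because the restoring force and the noise vanish together, along valleys that may be curved or cusped.

We answer the question for small balls around isolated analytic minima of any degeneracy, when the noise is bounded and the model is well specified or trained with label noise.

- We find the exact escape exponent of the actual mini-batch iteration (Theorem 1). One formula covers small learning rates with any batch size, and fixed stable learning rates with large batches. Under a bracket condition, it gives the mean exit time (Theorem 2).
- Only two features of the landscape enter. One is the Łojasiewicz exponent, which is invariant under reparametrization. The other is the product $\eta\lambda$, whose effect disappears in the diffusion limit.
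- Theorem 1 extends to minima that are isolated up to an orthogonal symmetry (Theorem 3). For a quadratic network at a small learning rate, one surplus neuron halves the exponent.

### 1.1 Comparison with Existing Studies

| Study | Exponent | Discrete, non-Gaussian | Singular noise covariance | Fixed learning rate |
|---|---|---|---|---|
| Xie et al. (2021) | barrier height over Hessian eigenvalues | | | |
| Ibayashi & Imaizumi (2021) | $2\frac B\eta r^2\lambda_{\min}^{1/2}$ | | | |
| Azizian et al. (2024; 2025) | variational formula | ✓ | | |
| Wang & Zhu (2026) | barrier height (isotropic noise, singular wells) | | | |
| **This paper** | $\frac{Br^2}{\eta\sigma^2}\min\{\frac1m,1-\frac{\eta\lambda}2\}$ | ✓ | ✓ | ✓ |

Table 1: Escape exponents. The second and last rows concern exit from a ball. The others concern transitions between basins, which we do not treat.

Our formula disagrees with the second row even for a quadratic loss. The steepness functional used there is weighted by $C^{-1/2}$, whereas the Freidlin–Wentzell action for covariance $C$ is weighted by $C^{-1}$. With the latter weight and $C=H$, the quasi-potential is $|\theta-\theta^*|^2$. This is our case $m=1$, $\eta\to0$.

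For $m=1$, our formula is what one expects from the known stationary covariance of linearized SGD (Blanc et al., 2020; Damian et al., 2021; Liu et al., 2021). The new content is the case $m>1$. There the noise covariance at the minimum is singular, which the general large deviation theory of Azizian et al. (2025) excludes by assumption.

**Notations**: $|\cdot|$ is the Euclidean norm. $E$ is expectation over one sample, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the corresponding $L^2$ product and norm. $\mathbb P$ and $\mathbb E$ refer to the SGD process. Positive constants $c,C$ may change between lines.

## 2 Setting and Problem

### 2.1 Stochastic Gradient Descent

Let $\ell(\theta,\omega)$ be the loss of $\theta\in\mathbb R^d$ on a sample $\omega\sim\mathcal D$, and let $L(\theta)=E\,\ell(\theta,\omega)$. The law $\mathcal D$ may be a population, or a finite training set with freshly drawn label noise. With independent samples $\omega_{k,i}$, SGD is

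$$\theta_{k+1}=\theta_k-\frac\eta B\sum_{i=1}^B\nabla\ell(\theta_k,\omega_{k,i}).\tag{1}$$

### 2.2 Escape Problem

Fix a minimum $\theta^*$, and put $H=\nabla^2L(\theta^*)$ and $\lambda=\lambda_{\max}(H)$. Let $D_r$ be the open ball of radius $r$ around $\theta^*$.

**Definition 1** (Exit time). $\tau=\min\{k:\theta_k\notin D_r\}$.

### 2.3 Basic Assumptions

**Assumption 1** (Analytic loss). *Near $\theta^*$, $\ell(\theta,\omega)=\sum_\alpha\ell_\alpha(\omega)(\theta-\theta^*)^\alpha$, where $\sum_\alpha\sup_\omega|\ell_\alpha(\omega)|\rho_0^{|\alpha|}<\infty$ for some $\rho_0>0$.*

This covers networks with analytic activations and bounded data, under the square or cross-entropy loss.

**Assumption 2** (Matched noise). *One of the following holds.*

*(W) $E\exp[\ell(\theta^*,\omega)-\ell(\theta,\omega)]=1$ for all $\theta$ near $\theta^*$. In this case set $\sigma=1$.*

*(N) $\omega=(x,\xi)$ and $\ell=\frac12(f(\theta,x)-\xi)^2$. The residual $f$ has an expansion as in Assumption 1, and $f(\theta^*,\cdot)=0$. The label noise $\xi$ is bounded, centered and independent of $x$, with variance $\sigma^2>0$.*

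Case (W) holds when $\ell$ is a negative log-likelihood with common support and the labels are generated by $\theta^*$. In both cases the gradient covariance at $\theta^*$ is $\sigma^2H$.

**Assumption 3** (Isolated minimum). *$L(\theta)>L(\theta^*)$ for all $\theta\ne\theta^*$ near $\theta^*$.*

The minimum of $L$ over the sphere of radius $r$ is a subanalytic function of $r$, so it has a Puiseux expansion (Bierstone & Milman, 1988).

**Definition 2** (Order of a minimum). *The order is the rational number $m\ge1$ such that, for some $b>0$,*

$$\min_{|\theta-\theta^*|=r}L(\theta)-L(\theta^*)=(b+o(1))\,r^{2m}\qquad(r\to0).\tag{2}$$

Thus $2m$ is the Łojasiewicz exponent of $L$, and $m=1$ exactly when $H$ is nonsingular. We write

$$\varepsilon=\frac{\sigma^2\eta}B,\qquad\kappa=\min\Big\{\frac1m,\ 1-\frac{\eta\lambda}2\Big\}.$$

In all lemmas and proofs we take $\theta^*=0$, $L(0)=0$ and $\sigma=1$. The last is achieved by replacing $(\ell,\eta)$ with $(\ell/\sigma^2,\sigma^2\eta)$, which leaves (1), $\varepsilon$ and $\kappa$ unchanged. Define

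$$F(\theta)=\ell(\theta,\cdot)-\ell(0,\cdot)\in L^2(\mathcal D),\qquad J(\theta)p=p\cdot\nabla\ell(\theta,\cdot),\qquad J_0=J(0).$$

The next lemma is all that we need from Assumption 2.

**Lemma 1.** *There is a centered random variable $R(\theta)$ with $\|R\|_\infty=O(|\theta|)$ such that*

$$\nabla L=E[R\,\nabla\ell],\qquad\|R-F\|=O(|\theta|)\|F\|,\qquad L=\big(\tfrac12+O(|\theta|)\big)\|F\|^2.$$

*In particular, $H=J_0^*J_0$.*

*Proof.* In case (W), take $R=1-e^{-F}$. Then $ER=0$, and differentiating $Ee^{-F}=1$ gives the first identity. The other two follow from $\|F\|_\infty=O(|\theta|)$ and $L=E[F-R]$.

In case (N), $F=-\xi f+\frac12f^2$ and $L=\frac12\|f\|^2$. Take $R=-\xi f$, and use $\|F\|^2=\|f\|^2+\frac14\|f^2\|^2$ and $\|f\|_\infty=O(|\theta|)$. ∎

## 3 Quasi-Potential Theory at a Singular Minimum

The noise covariance cannot be inverted, so we measure steepness by the reweighting of the data that produces a trajectory.

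**Definition 3** (Steepness). *Given bounded centered functions $u_0,\dots,u_{n-1}$ of $\omega$, a controlled path is a sequence*

$$\varphi_{k+1}=\varphi_k-\eta\,E[(1+u_k)\nabla\ell(\varphi_k,\omega)].$$

*Its duration is $n\eta$, and its steepness is $\mathcal S=\frac\eta2\sum_k\|u_k\|^2$.*

The quasi-potential barrier is the least steepness needed to cross $D_r$. The following two lemmas turn explicit paths into escape estimates. They are proved in Appendix B.

**Lemma 2.** *Fix $T>0$, $\delta\in(0,\frac12)$ and a small $r>0$. Consider controlled paths in $D_{\rho_0/2}$ with duration at most $T$, $\|u_k\|_\infty\le\delta$ and $|\varphi_n|\ge(1+\delta)r$. For all small enough $\varepsilon$, uniformly over such paths, SGD started at $\varphi_0$ satisfies*

$$\mathbb P(\tau\le n)\ge\exp\big[-((1+\delta)\mathcal S+\delta r^2)/\varepsilon\big].$$

**Lemma 3.** *As $\theta\to0$, $\ |\nabla L|^2\ge(1-o(1))\,4m^2b^{1/m}L^{2-1/m}$.*

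The difficulty is to exclude cheaper paths. To leading order, the Hamilton–Jacobi equation for the quasi-potential at small learning rates is

$$\tfrac12\|J\nabla V\|^2-\langle F,J\nabla V\rangle=0.$$

If $F$ is homogeneous of degree $m$, Euler's identity $J\theta=mF$ shows that $V=|\theta|^2/m$ is a solution. In general, no positive multiple of $|\theta|^2$ is even a subsolution. For example, in the curved valley $L=\frac12(\theta_2-\theta_1^2)^2+\frac12\theta_1^6$, we have $\theta\cdot\nabla L<0$ on the parabola $\theta_2=\frac32\theta_1^2$ near the origin.

The next result replaces Euler's identity. Any function touched by a round paraboloid is also touched, at almost the same level, by a paraboloid whose gradient nearly satisfies the identity.

**Proposition 1** (Variational Euler identity). *Let $F$ be an analytic map from a neighborhood of $0\in\mathbb R^d$ to a Hilbert space, with $F(0)=0$ and derivative $J$. Let $m\ge1$ and $\delta>0$. The following holds for all small enough $r$.*

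*Let $S:\mathbb R^d\to[0,\infty]$ be lower semicontinuous, finite somewhere, and infinite outside $\overline{D_r}$. Then there are $z\in\overline{D_r}$, $p\in\mathbb R^d$ and $\nu\in[1,m]$ such that*

*(a) $S(z)+\frac12|z|^2\le\min_y\big(S(y)+\frac12|y|^2\big)+\delta r^2$ and $|p-z|\le\delta r$;*

*(b) $S(y)+p\cdot(y-z)+\frac{m+1}2|y-z|^2\ge S(z)$ for all $y$;*

*(c) $\|J(z)p-\nu F(z)\|\le\delta(\|F(z)\|+r^m)$.*

The threshold on $r$ does not depend on $S$. We can therefore build $S$ from the escape probability of SGD itself. The proof is in Appendix A.

## 4 Exit Time Analysis for SGD

### 4.1 Assumptions

The mean exit time requires one more condition, because SGD can be confined to an invariant set. For $\ell=\frac12(\theta^2-\xi)^2$, for instance, it never leaves $\theta_0=0$. For a bounded centered function $g(\omega)$, define the vector field $X_g(\theta)=E[g\nabla\ell(\theta,\omega)]$.

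**Assumption 4** (Bracket condition). *The vectors $X_g(\theta^*)$ and the Lie brackets $[X_g,X_{g'}](\theta^*)$ together span $\mathbb R^d$.*

This is automatic when $m=1$. Section 6 gives examples with every integer $m\ge2$.

### 4.2 Main Results

Fix $\bar\eta>0$ with $\bar\eta\lambda<2$. The results hold uniformly over $0<\eta\le\bar\eta$ and $B\ge1$.

**Theorem 1** (Escape exponent). *Suppose that Assumptions 1, 2 and 3 hold. For every $\delta>0$ there are $\gamma,r_0>0$ such that the following hold for each $r\le r_0$.*

*(i) If $\varepsilon\le r^{2m+1}$, then for every $\theta_0\in D_{\gamma r}$ and every $n$,*

$$\mathbb P(\tau\le n)\le n\exp\big[-(1-\delta)\kappa r^2/\varepsilon\big].$$

*(ii) There are $T,\varepsilon_0>0$, depending on $r$, such that if $\varepsilon\le\varepsilon_0$, then for some $\theta_0\in D_{\gamma r}$,*

$$\mathbb P(\tau\le T/\eta)\ge\exp\big[-(1+\delta)\kappa r^2/\varepsilon\big].$$

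The two bounds match, since $\log(T/\eta)=o(1/\varepsilon)$.

**Theorem 2** (Mean exit time). *Suppose that Assumptions 1–4 hold. For every $\delta>0$ there are $\gamma,r_0>0$ such that, for $r\le r_0$, $\varepsilon\le\varepsilon_0(r)$ and every $\theta_0\in D_{\gamma r}$,*

$$(1-\delta)\frac{Br^2}{\eta\sigma^2}\,\kappa\ \le\ \log\mathbb E[\tau]\ \le\ (1+\delta)\frac{Br^2}{\eta\sigma^2}\,\kappa.$$

The two terms in $\kappa$ correspond to two routes. SGD can climb the flattest valley at cost $r^2/m$, or leave along the top eigenvector at cost $r^2(1-\eta\lambda/2)$. Hessian sharpness affects the leading exponent only when $\eta\lambda>2(1-1/m)$.

An analytic change of parameters preserves $m$ and Assumptions 1–3. As $\eta\to0$, the exponent in Theorem 1 is therefore the same in every parametrization, although both the dynamics and the ball change. Hessian-based measures of sharpness lack this invariance (Dinh et al., 2017).

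In the proofs, $o(1)$ refers to $r\to0$ and is uniform in the admissible $\eta$ and $B$. Since $\kappa$ is bounded away from zero, it suffices to obtain errors $O(\delta)r^2$ in the barrier.

### 4.3 Proof for Theorem 1 (i)

Put $a=(1-\delta)\kappa$, and let $\Pi$ be the orthogonal projection onto $\ker H$. We choose $\beta>1$ close to $1$, depending on $\delta$. We then choose $\gamma$ small, and finally $r$ small.

**Step 1: One SGD step.** Start from $\theta\in D_r$, and write $\Delta=-\varepsilon\sum_{i\le B}\nabla\ell(\theta,\omega_i)$ for the increment. For small $t$ we have $e^{-t}\le1-t+\frac\beta2t^2$. By Lemma 1, there is thus $\rho_1>0$, depending on $\beta$, such that

$$\log\mathbb E\,e^{p\cdot\Delta/\varepsilon}\le B\Big(-\langle R,Jp\rangle+\frac\beta2\|Jp\|^2\Big)\qquad\text{for }|p|\le2\rho_1.\tag{3}$$

Take $p$ to be $\pm r$ times a coordinate vector, and use $B\le\bar\eta/\varepsilon$. Markov's inequality gives a constant $M$ such that

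$$\mathbb P(|\Delta|>Mr)\le2d\,e^{-2r^2/\varepsilon}.\tag{4}$$

Let $A=\beta(I+m\Pi)$ and $\Gamma=2a\eta JAJ^*$. Since $J_0\Pi=0$, we have $\Gamma=2a\eta\beta J_0J_0^*+o(1)$. Moreover,

$$2a\eta\lambda\le(1-\delta)\eta\lambda(2-\eta\lambda)\le1-\delta.$$

We may therefore assume $\beta\Gamma\preceq(1-\delta/2)I$. We claim that for every $q=O(r)$,

$$\mathbb E\Big[e^{(2a\,q\cdot\Delta+a\,\Delta^\top A\Delta)/\varepsilon};\ |\Delta|\le Mr\Big]\le e^{B(\mathcal Q+C\varepsilon)},\tag{5}$$

where, with $w=2aJq$,

$$\mathcal Q=-\langle R,w\rangle+\frac\beta2\|w\|^2+\frac12\big\langle\beta w-R,\ \Gamma(I-\beta\Gamma)^{-1}(\beta w-R)\big\rangle.$$

To prove this, let $Y\sim N(0,2a\varepsilon A)$ be independent of the samples. Completing the square gives

$$\mathbb E_Y\big[e^{Y\cdot\Delta/\varepsilon};|Y|\le\rho_1\big]=e^{a\Delta^\top A\Delta/\varepsilon}\,\mathbb P_Y(|Y+2aA\Delta|\le\rho_1).$$

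For $|\Delta|\le Mr$, the last probability is at least $e^{-C\varepsilon}$. Apply (3) with $p=2aq+Y$, and then drop the restriction on $Y$. The left side of (5) is at most

$$e^{C\varepsilon}\,e^{B(-\langle R,w\rangle+\frac\beta2\|w\|^2)}\ \mathbb E\exp\Big[\sqrt B\langle\beta w-R,Z\rangle+\frac\beta2\|Z\|^2\Big],$$

where $Z=\sqrt BJY$ is Gaussian with covariance $\Gamma$. This equals $e^{C\varepsilon}e^{B\mathcal Q}\det(I-\beta\Gamma)^{-1/2}$. The determinant factor is at most $e^{C\eta}=e^{CB\varepsilon}$, which proves (5).

**Step 2: Touching the escape probability.** Let $h_0(\theta)$ be the probability that SGD started at $\theta$ is outside $D_r$ before it is in $D_{\gamma r}$, time zero included. Let $h$ be the upper semicontinuous envelope of $h_0$. Then $0\le h\le1$, $h=0$ on $D_{\gamma r}$, and $h=1$ outside $D_r$. The Markov property and Fatou's lemma give

$$h(\theta)\le\mathbb E\,h(\theta+\Delta)\qquad(\theta\in D_r).\tag{6}$$

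Let $P$ be the orthogonal projection of $L^2$ onto the range of $J_0$. Near $0$, the set $\Sigma=\{PF=0\}$ is an analytic manifold, with tangent space $\ker H$ at $0$. Let $\pi$ be the nearest-point projection onto $\Sigma$, and write $\theta^\perp=\theta-\pi(\theta)$. On $K=\overline{D_{(M+1)r}}$, define

$$\mathcal E(\theta)=\tfrac12|\pi(\theta)|^2+\tfrac12|\theta^\perp|^2-\frac\varepsilon{2a}\log h(\theta).$$

The first two terms sum to $\frac12|\theta|^2+O(r^3)$. We shall prove that

$$\min_K\mathcal E\ge\tfrac12(1-\delta)r^2.\tag{7}$$

Suppose that (7) fails. Apply Proposition 1, with radius $2(M+1)r$ and a tolerance tending to zero, to

$$S(y)=\min\Big\{\tfrac12|\theta^\perp|^2-\frac\varepsilon{2a}\log h(\theta):\ \theta\in K,\ \pi(\theta)=y\Big\},$$

where $\min\emptyset=\infty$. We obtain $z$, $p$ and $\nu$. Let $\theta$ attain $S(z)$.

By (a), $\mathcal E(\theta)\le\frac12(1-\delta+o(1))r^2$. Hence $|\theta|<r$ and $h(\theta)\ge e^{-r^2/\varepsilon}$. In particular $|\theta|\ge\gamma r$, so (2) and Lemma 1 give

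$$\|F(\theta)\|\ge cr^m.\tag{8}$$

By (b), every $\theta'\in K$ satisfies $\frac\varepsilon{2a}\log\frac{h(\theta')}{h(\theta)}\le\psi(\theta')-\psi(\theta)$, where

$$\psi(\theta')=\tfrac12|\theta'^\perp|^2+p\cdot(\pi(\theta')-z)+\tfrac{m+1}2|\pi(\theta')-z|^2.$$

On $K$ we have $\nabla^2\psi=I+m\Pi+O(r)\preceq A$. Put $q=\nabla\psi(\theta)=\theta^\perp+D\pi(\theta)^\top p$. Then, for $|\Delta|\le Mr$,

$$h(\theta+\Delta)\le h(\theta)\,e^{(2a\,q\cdot\Delta+a\Delta^\top A\Delta)/\varepsilon}.$$

Combining this with (4), (5) and (6) yields

$$1\le e^{B(\mathcal Q+C\varepsilon)}+2d\,e^{-r^2/\varepsilon}.\tag{9}$$

**Step 3: $\mathcal Q$ is negative.** Write $F=F(\theta)$, $F_1=F(z)$ and $F_2=J_0\theta^\perp$. The vector $F_1$ is orthogonal to the range of $J_0$, and $F_2$ lies in that range. Since $\theta^\perp$ is normal to $\Sigma$, we have $|\theta^\perp|\le C\|F_2\|$. Also $F=F_1+F_2+O(r|\theta^\perp|)$. It follows that

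$$\|F\|^2=(1+o(1))(\|F_1\|^2+\|F_2\|^2),\qquad R=F_1+F_2+o(\|F\|).$$

By (c) and (8), $J(z)p=\nu F_1+o(\|F\|)$, and so $PJ(z)p=o(\|F\|)$. The map $PJ(z)$ vanishes on $T_z\Sigma$ and is uniformly injective on its orthogonal complement. The normal component of $p$ is therefore $o(\|F\|)$.

The matrix $D\pi(\theta)$ differs from the orthogonal projection onto $T_z\Sigma$ by $O(|\theta^\perp|)$. Hence $q=\theta^\perp+p+o(\|F\|)$. Since $J(\theta)p=J(z)p+O(r|\theta^\perp|)$, we conclude that

$$w=2aJ(\theta)q=2a(\nu F_1+F_2)+o(\|F\|).$$

Let $t_i$ be the coordinates of $F_2$ in an orthonormal eigenbasis of $J_0J_0^*$ on its range, with eigenvalues $\lambda_i\le\lambda$. Substituting into $\mathcal Q$ gives

$$\mathcal Q=-2a\nu(1-a\nu)\|F_1\|^2-\sum_i\frac{2a\,(1-a-\eta\lambda_i/2)}{1-2a\eta\lambda_i}\,t_i^2+\big(O(\beta-1)+o(1)\big)\|F\|^2.$$

The two terms in $\kappa$ enter here. We have $1-a\nu\ge\delta$ because $\nu\le m$, and $1-a-\eta\lambda_i/2\ge\delta\kappa$. For $\beta$ close enough to $1$, independently of $\gamma$, we get $\mathcal Q\le-c\|F\|^2$.

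Now use (8), $\varepsilon\le r^{2m+1}$ and $B\ge1$. The right side of (9) is at most $e^{-cr^{2m}}+2d\,e^{-1/r}$, which is less than $1$. This contradiction proves (7).

**Step 4: Counting excursions.** By (7),

$$h(\theta')\le\exp\big[a(|\theta'|^2-(1-2\delta)r^2)/\varepsilon\big]\qquad(\theta'\in K).$$

For $\theta\in D_{\gamma r}$, apply (4), and apply (5) with $q=\theta$. Here $A\succeq I$ and $\mathcal Q\le C\gamma^2r^2$, with $C$ independent of $\gamma$. For small enough $\gamma$, this gives

$$\mathbb E\,h(\theta+\Delta)\le\exp\big[-(\kappa-O(\delta))r^2/\varepsilon\big].$$

On the event $\tau\le n$, there is a last visit to $D_{\gamma r}$ before $\tau$. Summing over its $n$ possible times proves (i). ∎

### 4.4 Proof for Theorem 1 (ii)

Assume $\delta<1/4$. By Lemma 2, it suffices to construct a controlled path for each term in $\kappa$. Both paths start in $D_{r^3}$, remain within $O(r)$ of the origin, and have $\|u_k\|_\infty=O(r)$. Their durations are bounded independently of $\eta$.

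**Flat route:** Let $z_0$ minimize $L$ on the sphere of radius $(1+\delta)r$. Let $z_{j+1}$ minimize $L+\frac1{2\eta}|\cdot-z_j|^2$ over a fixed small closed ball. The values $L(z_j)$ decrease, so $|z_j|=O(r)$ by (2). Thus

$$z_j=z_{j+1}+\eta\nabla L(z_{j+1}).$$

By Lemma 1, the reversed sequence is a controlled path with $u=-2R$. Its steepness is at most $(4+o(1))\eta\sum_{j\ge1}L(z_j)$.

Put $\Phi(y)=(1-\delta)4m^2b^{1/m}y^{2-1/m}$. Since $\nabla^2L\succeq-o(1)I$ along the sequence, Lemma 3 gives

$$L(z_j)\ge L(z_{j+1})+\eta\,\Phi(L(z_{j+1})).$$

Define $y_0=L(z_0)$ and $y_j=y_{j+1}+\eta\Phi(y_{j+1})$. By monotonicity, $L(z_j)\le y_j$. In particular, $z_j$ enters $D_{r^3}$ after a duration that is bounded independently of $\eta$. We start the reversed path there.

If $m>1$, then $y_j/y_{j+1}=1+o(1)$. If $m=1$, the function $y^{1/m-1}$ is constant. In either case,

$$4\eta\sum_{j\ge0}y_{j+1}=\sum_{j\ge0}\frac{y_{j+1}^{1/m-1}(y_j-y_{j+1})}{(1-\delta)m^2b^{1/m}}\le\frac{1+o(1)}{(1-\delta)m}\Big(\frac{y_0}b\Big)^{1/m}=(1+O(\delta))\frac{r^2}m.$$

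**Sharp route:** This route is needed only if $\lambda>0$. Let $e$ be a unit eigenvector of $H$ for $\lambda$. Choose a constant $T_1$ so that $n=\lceil T_1/\eta\rceil$ satisfies $(1-\eta\lambda)^{2n}\le\delta$ for all $\eta\le\bar\eta$. Start at $0$ and use

$$u_k=-c_kJ_0e,\qquad c_k=(1+3\delta)\,r\,(2-\eta\lambda)(1-\eta\lambda)^{n-1-k}.$$

The path satisfies $\varphi_{k+1}=(I-\eta H)\varphi_k+\eta\lambda c_ke+O(\eta r^2)$. Therefore

$$\varphi_n=(1+3\delta)\big(1-(1-\eta\lambda)^{2n}\big)re+O(r^2),$$

which has norm at least $(1+\delta)r$. The steepness is

$$\frac{\eta\lambda}2\sum_kc_k^2\le(1+3\delta)^2\Big(1-\frac{\eta\lambda}2\Big)r^2.\qquad∎$$

### 4.5 Proof for Theorem 2

The lower bound follows from Theorem 1 (i). For the upper bound, we extend Theorem 1 (ii) to every starting point in $D_r$. The Markov property then gives $\mathbb E[\tau]\le(T/\eta)\exp[(1+\delta)\kappa r^2/\varepsilon]$, which suffices.

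Put $\rho=r^3$. First follow gradient descent, which has zero steepness. In $D_{2r}\setminus D_\rho$, each step lowers $L$ by at least $c\eta|\nabla L|^2$, and $|\nabla L|$ is bounded below by Lemma 3. After a bounded duration, the path either leaves $D_{2r}$, in which case Lemma 2 applies, or enters $D_\rho$.

It remains to join any $\theta\in D_\rho$ to the initial point $\theta'\in D_\rho$ of the cheaper route. The control $u=-R-g$ produces the Euler step $\theta\mapsto\theta+\eta X_g(\theta)$.

Choose a basis $Y_1,\dots,Y_d$ from the vectors in Assumption 4. Given $\zeta=\sum_it_iY_i$ with $|\zeta|\le3\rho$, concatenate the following motions:

- If $Y_i=X_g(0)$, follow $X_g$ for time $t_i$.
- If $Y_i=[X_g,X_{g'}](0)$, follow the four-leg commutator loop with times $\operatorname{sgn}(t_i)\sqrt{|t_i|}$ and $\sqrt{|t_i|}$.

The endpoint is $\theta+\zeta+O(\rho^{3/2})$. Replacing each leg by $N=\lceil T_2/\eta\rceil$ equal Euler steps adds an error $O(\rho/N)$. For a large constant $T_2$, the endpoint is then $\theta+\zeta+\mathrm{err}(\zeta)$, where $\mathrm{err}$ is continuous and $|\mathrm{err}|\le\rho$.

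By Brouwer's theorem, the map $\zeta\mapsto\theta'-\theta-\mathrm{err}(\zeta)$ has a fixed point. The corresponding path ends exactly at $\theta'$. It has bounded duration and $\|u_k\|_\infty=O(\sqrt\rho)$, so its steepness is $O(\rho)=o(r^2)$. Append the cheaper route and apply Lemma 2. ∎

## 5 Further Investigation on Symmetric Minima

Overparametrization often turns a minimum into an orbit of a symmetry group.

**Assumption 5** (Variant of Assumption 3). *A compact group $G$ of orthogonal matrices leaves every $\ell(\cdot,\omega)$ invariant. In a neighborhood of $\mathcal M=G\theta^*$, we have $L>L(\theta^*)$ off $\mathcal M$.*

**Theorem 3.** *Under Assumptions 1, 2 and 5, Theorem 1 holds with $|\theta-\theta^*|$ replaced by $\operatorname{dist}(\theta,\mathcal M)$ in the definitions of $D_r$ and $m$.*

*Proof.* The orbit $\mathcal M$ is a compact manifold. The group moves every nearby point into the normal slice at $\theta^*$, where the two distances agree and $L$ has an isolated minimum. So (2) and Lemma 3 hold on the slice, and by invariance they hold near $\mathcal M$. The same is true of Lemma 1.

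For (i), define $h$ using the tubes around $\mathcal M$, and keep $K$ a ball around $\theta^*$. Inequality (6) still holds on the ball of radius $r$. Isolation was used only for (8). That bound remains valid, because $h(\theta)>0$ implies $\operatorname{dist}(\theta,\mathcal M)\ge\gamma r$. Step 4 then applies on the ball of radius $\gamma r$, and by invariance on the whole inner tube.

For (ii), take the proximal steps of the flat route in a fixed closed tube. The sharp route is unchanged, because $T_{\theta^*}\mathcal M\subset\ker H$ makes $e$ normal to $\mathcal M$. The derivative bounds used in Lemma 2 are uniform along $\mathcal M$. ∎

## 6 Examples

All examples use label noise and bounded inputs.

**Two neurons learning one.** Fix distinct $c_1,c_2>0$, and let

$$f(\theta,x)=c_1\tanh(\theta_1x)+c_2\tanh(\theta_2x)-(c_1+c_2)\tanh(w^*x).$$

Assume that $\psi_1=x\tanh'(w^*x)$ and $\psi_2=x^2\tanh''(w^*x)$ are linearly independent in $L^2$. With $s_j=\theta_j-w^*$,

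$$f=(c_1s_1+c_2s_2)\psi_1+\tfrac12(c_1s_1^2+c_2s_2^2)\psi_2+O(|s|^3).$$

The minimum is therefore isolated, with $m=2$. Take $g=-\xi\alpha_1/\sigma^2$ and $g'=-\xi\alpha_2/\sigma^2$, where $\alpha_1,\alpha_2$ is the basis dual to $\psi_1,\psi_2$. At the minimum, $X_g=(c_1,c_2)$ and $[X_g,X_{g'}]=(c_1^2,c_2^2)$. Theorem 2 applies, and $\kappa=\frac12$ whenever $\eta\lambda\le1$.

**Any integer order.** Take two training points with residuals $\theta_2$ and $\theta_1^m+\theta_1\theta_2$, where $m\ge2$. The order is $m$. The bracket of the two gradients at the origin is $(1,0)$, so Theorem 2 applies.

**Quadratic networks.** Let $f(U,x)=|U^\top x|^2-|U_*^\top x|^2$, where $U\in\mathbb R^{p\times q}$ and $q\le p$. Assume that no nonzero quadratic form vanishes almost surely on the inputs. The excess loss is then comparable to $\|UU^\top-U_*U_*^\top\|_F^2$, and Assumption 5 holds with $G=O(q)$.

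If $U_*$ has rank $q$, then $m=1$. If its rank is smaller, then $m=2$. Indeed, the Powers–Størmer inequality gives $\operatorname{dist}(U,\mathcal M)^2\le\|UU^\top-U_*U_*^\top\|_1$. Equality holds along $U_*+t\,yz^\top$ when $U_*z=0$ and $U_*^\top y=0$. By Theorem 3, a surplus neuron halves the exponent as $\eta\to0$.

## 7 Related Works

**Exit of SGD**: Hu et al. (2019) studied quasi-potentials of SGD diffusions. Nguyen et al. (2019) and Mori et al. (2022) obtained power laws for heavy-tailed and loss-dependent noise. Li et al. (2022) described the typical motion along regular manifolds of minima. Chen et al. (2023) studied collapse onto invariant sets, the phenomenon that motivates Assumption 4.

**Singular minima**: Singularities are central to the learning theory of Watanabe (2009). For isotropic noise, Wang & Zhu (2026) proved an Eyring–Kramers formula with singular wells, and Larsson (2026) studied motion along analytic zero sets. Zhang et al. (2026) derived scaling limits of SGD at flat minima. With isotropic noise of unit covariance, the barrier of our ball would be about $2br^{2m}$. With matched noise it remains of order $r^2$, and $m$ moves into the constant.

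**Methods**: Reversed gradient trajectories and the change of measure come from Freidlin & Wentzell (2012). Touching the logarithm of an exit probability follows Evans & Ishii (1985). Step 1 uses the Hubbard–Stratonovich identity, and Section 4.5 uses the loops from Chow's theorem. The repeated quadratic penalization in Appendix A is inspired by Borwein & Preiss (1987). Asymptotic Euler identities along gradient trajectories appear in Kurdyka et al. (2000). We know of no earlier version of Proposition 1.

## 8 Conclusion

At an isolated analytic minimum with bounded, matched noise, the leading small-ball escape exponent depends on the landscape only through the order $m$ and the product $\eta\lambda$. Both a flatter valley and a curvature closer to the stability threshold can speed up escape.

The theory is local. It does not treat exit from a whole basin, or sets of minima more general than one symmetry orbit. The threshold $\varepsilon_0(r)$ in Theorem 1 (ii) and Theorem 2 is not explicit.

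## A Variational Euler Identity

Along a Puiseux curve $z(t)$, the vector $p=t\,z'(t)$ satisfies $Jp\approx\nu F$, where $\nu$ is the order of $F$ on the curve. We pass to a field in which every point is a generalized power series in $r$. We then match the touching vector to $t\,z'(t)$, one scale at a time.

*Proof of Proposition 1.* Replacing $F$ by its Taylor polynomial of degree $\lceil m\rceil+1$ changes both $F(z)$ and $J(z)p$ by $o(r^m)$. We may thus assume that $F$ is a polynomial map into a Euclidean space.

Suppose that the statement fails for radii $r_j\to0$ and functions $S_j$. Pass to an ultrapower ${}^*\mathbb R$ along a free ultrafilter on $\mathbb N$. This gives a positive infinitesimal $r$ and an internal function $S$ for which (a)–(c) have no solution. We use two standard facts (Goldblatt, 1998):

- *Transfer.* The sum of $S$ and any quadratic polynomial attains its minimum on $\mathcal X=\{S\ne\infty\}$.
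- *Saturation.* Countably many internal conditions have a common solution if every finite subfamily does.

**The derivation.** Let $v(u)\in[-\infty,\infty]$ be the standard part of $\log|u|/\log r$, with $v(0)=\infty$. We use the same definition for vectors. The quotient

$$\mathbb K=\{v>-\infty\}\big/\{v=\infty\}$$

is Robinson's valued field. It is real closed and spherically complete, with value group $\mathbb R$ (Luxemburg, 1976).

A maximal subfield $\mathcal C\supset\mathbb R$ of the valuation ring represents the residue field. Write $t^s$ for the class of $r^s$. Both $\mathbb K$ and the Hahn series field $\mathcal C((t^{\mathbb R}))$ are maximal immediate extensions of $\mathcal C(t^{\mathbb R})$. In residue characteristic zero, such extensions are isomorphic over the base field (Kaplansky, 1942). Hence $\mathbb K\cong\mathcal C((t^{\mathbb R}))$; see also Todorov & Wolf (2004).

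On this field, define the $\mathbb R$-linear derivation

$$\partial\sum_sc_st^s=\sum_ss\,c_st^s.$$

For a hyperreal $u$ with $v(u)>-\infty$, let $\partial u$ be a fixed representative of the derivative of its class. Identities involving $\partial$ then hold up to terms with $v=\infty$. For real $T$, and for vectors as well as scalars,

$$v(u)\ge T\quad\Longrightarrow\quad v(\partial u-Tu)>T\ \text{ and }\ v(\partial u)\ge T.\tag{10}$$

**Depth.** For $z,y\in\mathcal X$, put

$$W(z,y)=S(y)-S(z)+\partial z\cdot(y-z).$$

Let $T>1$ be real. We say that $z$ *has depth $T$* if, for all real $\alpha>1$ and $s<\min(\alpha,T)$,

$$W(z,y)+\frac\alpha2|y-z|^2\ge-r^{2s}\qquad\text{for all }y\in\mathcal X.$$

We write $z\to_Tz'$ if $|z'-z|\le r^s$ and $W(z,z')\le r^{2s}$ for every real $s<T$.

**Fact 1:** *The relation $\to_T$ is reflexive and transitive. If $z$ has depth $T$ and $z\to_Tz'$, then $z'$ has depth $T$.*

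Reflexivity is clear. If $z\to_Tz'$, then $v(\partial z-\partial z')\ge T$ by (10). Transitivity follows from the identity

$$W(z,y)=W(z,z')+W(z',y)+(\partial z-\partial z')\cdot(y-z').$$

Given $\alpha>1$ and $s<\min(\alpha,T)$, choose real numbers $\alpha',s'$ with $\max(1,s)<\alpha'<\alpha$ and $s<s'<\min(\alpha',T)$. The identity and Young's inequality give a real constant $C$ such that

$$W(z',y)+\frac\alpha2|y-z'|^2\ge W(z,y)+\frac{\alpha'}2|y-z|^2-W(z,z')-C\big(|z-z'|^2+|\partial z-\partial z'|^2\big).$$

The right side is at least $-C'r^{2s'}\ge-r^{2s}$.

**Fact 2:** *If $z$ has depth $T$, there are $z'$ and $p$ with $z\to_Tz'$ and*

$$v(p-\partial z')>T,\qquad S(y)-S(z')+p\cdot(y-z')+\frac T2|y-z'|^2\ge0\quad(y\in\mathcal X).\tag{11}$$

*Moreover, $z'$ has depth $T'$ for some $T'>T$.*

Let $z'$ minimize $W(z,\cdot)+\frac T2|\cdot-z|^2$. The minimum is at most $0$, so $W(z,z')\le0$. For $1<\alpha<T$ and $s<\alpha$, the depth of $z$ gives

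$$\tfrac12(T-\alpha)|z'-z|^2\le r^{2s}.$$

Thus $v(z'-z)\ge T$, and $z\to_Tz'$.

Put $p=\partial z+T(z'-z)$. The inequality in (11) restates the minimality of $z'$. The bound on $p-\partial z'=T(z'-z)-\partial(z'-z)$ follows from (10).

Choose a real $T'$ with $T<T'<v(p-\partial z')$. For $\alpha>T$, (11) gives

$$W(z',y)+\frac\alpha2|y-z'|^2\ge-\frac{|p-\partial z'|^2}{2(\alpha-T)}\ge-r^{2T'}.\tag{12}$$

For $\alpha\le T$, the required inequality follows from Fact 1. So $z'$ has depth $T'$.

**Reaching depth $m+1$.** Let $z_0$ minimize $S+\frac12|\cdot|^2$. Since $v(z_0)\ge1$, (11) holds at $z_0$ with $T=1$ and $p=z_0$. By (12), $z_0$ has some depth $T_0\in(1,m+1)$.

Consider pairs $(z,T)$ such that $z$ has depth $T\le m+1$. Call $(z',T')$ a successor of $(z,T)$ if $T'\ge T$ and $z\to_Tz'$. This relation is reflexive and transitive.

Starting from $(z_0,T_0)$, choose a successor $(z_{j+1},T_{j+1})$ of $(z_j,T_j)$, with $T_{j+1}$ within $2^{-j}$ of the supremum over all successors. Let $T_\infty=\lim_jT_j$.

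The requirements $z_j\to_{T_j}y$ amount to countably many internal conditions on $y\in\mathcal X$. Any finite subfamily is satisfied by some $z_l$. By saturation, one point $z_\infty$ satisfies them all. By Fact 1, it has depth $T_j$ for every $j$, and hence depth $T_\infty$.

If $T_\infty<m+1$, Fact 2 gives a common successor of all the pairs $(z_j,T_j)$ with depth larger than $T_\infty$. This contradicts the choice of $T_{j+1}$ for large $j$. Therefore $T_\infty=m+1$.

**Conclusion.** Apply Fact 2 to $z_\infty$ with $T=m+1$. We obtain $z$ and $p$ that satisfy (b), with $v(p-\partial z)>m+1$ and $z_0\to_{T_0}z$.

Since $v(z)\ge1$, (10) gives $v(p-z)>1$. Moreover,

$$S(z)+\tfrac12|z|^2-S(z_0)-\tfrac12|z_0|^2=W(z_0,z)+(z_0-\partial z_0)\cdot(z-z_0)+\tfrac12|z-z_0|^2\le\delta r^2,$$

because $T_0>1$. This proves (a).

Finally, let $\nu=\min\{v(F(z)),m\}\in[1,m]$. Since $F$ is a real polynomial map and $\partial$ is a derivation, $J(z)\partial z=\partial(F(z))$. By (10) and $v(p-\partial z)>m+1$,

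$$v\big(J(z)p-\nu F(z)\big)>\nu=v\big(\|F(z)\|+r^m\big).$$

This proves (c), contradicting the choice of $r$ and $S$. ∎

## B Proofs for Lemma 2 and Lemma 3

*Proof of Lemma 2.* Let $\mathbb Q$ be the law under which the samples at step $k$ are drawn from $(1+u_k)\mathcal D$. Under $\mathbb Q$, SGD follows the recursion of Definition 3, plus martingale increments of variance $O(\eta\varepsilon)$. Stop it when $|\theta_k-\varphi_k|$ first exceeds $\delta r$. The inequalities of Doob and Gronwall give

$$\mathbb Q\Big(\max_{k\le n}|\theta_k-\varphi_k|>\delta r\Big)\le\frac{C_T\,\varepsilon}{(\delta r)^2}.$$

Outside this event, $\tau\le n$.

The log-likelihood ratio $\log(d\mathbb Q/d\mathbb P)$ is a sum of $nB\le T/\varepsilon$ bounded independent terms. For $|u|\le\delta$, we have $(1+u)\log(1+u)\le u+\frac{1+\delta}2u^2$. The mean of the sum under $\mathbb Q$ is therefore at most $(1+\delta)\mathcal S/\varepsilon$. By Chebyshev's inequality, the sum exceeds its mean by $\delta r^2/(2\varepsilon)$ with probability $O(\varepsilon)$. Hence, for small $\varepsilon$,

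$$\mathbb P(\tau\le n)\ge\tfrac12\exp\big[-\big((1+\delta)\mathcal S+\tfrac12\delta r^2\big)/\varepsilon\big],$$

which implies the claim. ∎

*Proof of Lemma 3.* Fix $\delta>0$. Since $m$ is rational, the set on which

$$|\nabla L|^2<(1-\delta)\,4m^2b^{1/m}L^{2-1/m}\tag{13}$$

is semianalytic. Suppose that it accumulates at $0$. By the curve selection lemma, it contains an analytic arc ending at $0$. Parametrize the arc by $t=|\theta|$, so that its speed tends to $1$.

Along the arc, $L$ is a Puiseux series with a leading term $b't^{2\mu}$. Differentiating gives

$$|\nabla L|^2\ge(1-o(1))\,4\mu^2b'^2t^{4\mu-2}.$$

By (2), either $\mu<m$, or $\mu=m$ and $b'\ge b$. In the first case, the right side of (13) is $O(t^{4\mu-2\mu/m})=o(t^{4\mu-2})$. In the second, it is at most $(1-\delta+o(1))\,4m^2b'^2t^{4m-2}$. Both cases contradict (13). ∎
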